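# Limits of conditional $C_p$ criteria in semiparametric causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $C_p$ criterion of Baba and Ninomiya for marginal structural models estimates an expected loss. They suggested improving it by conditioning the expectation on as much of the data as possible, and we determine how far this can go. We assume finitely many treatments, nonrandom regressors, propensity scores bounded away from zero and a nonparametric outcome distribution. Unbiasedness refers to limit laws under local alternatives.

For inverse-probability-weighted fits, the realized loss differences have conditionally unbiased estimates exactly when the estimator is inefficient in every direction in which the candidates differ. We give the optimal criterion. For doubly robust fits, an event determined by the estimate admits an unbiased criterion exactly when it is invariant under certain linear flows. If the models are nested one dimension at a time and each added coefficient estimate is correlated with another, these events carry no information about the loss differences.

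Randomized conditioning remains possible at a price. For doubly robust fits of two correct models, explaining a fraction $\rho$ of the variance of the loss difference multiplies the least mean squared error by at least $1/(1-\rho)$, and a Poisson construction attains this bound. For two adjacent nested models, we also find the sharp exponent in the trade-off between error and bias conditional on the selected model.

## 1. Introduction

A marginal structural model describes how the mean of a potential outcome depends on the treatment. It is usually fitted by inverse-probability-weighted (IPW) or doubly robust (DR) estimation. As an example, suppose that the mean outcome under each of $H$ doses is a polynomial in the dose, and that the degree has to be chosen. Platt et al. (2013) proposed a criterion for this problem. Baba and Ninomiya (2016) derived its penalty from a weighted mean squared error and obtained the criterion $\mathrm wC_p$; see also Baba et al. (2017).

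A mean squared error averages over samples that were not observed, whereas the analyst cares about the fits at hand. Section 6.1 of Baba and Ninomiya (2016), following Efron (1986) and Vaida and Blanchard (2005), therefore asks for a conditional expectation that retains information in the data and can still be evaluated. In this paper we find which conditional expectations can be evaluated and at what cost. The answers for IPW and DR estimation are nearly opposite, because the information that an inefficient estimator leaves unused can serve to assess it.

Later criteria have concentrated on unconditional risks. Baba and Ninomiya (2021) allow one nuisance model to be wrong. Ninomiya (2022) derives a criterion for sparse estimators by conditioning on treatments and covariates and applying the identity of Stein (1981). Rothenhäusler (2020) estimates risk by comparison with a benchmark estimator, and his criterion is our reference point.

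For Gaussian data, Tian (2020) and Oliveira et al. (2021) add and subtract artificial noise to create a validation vector. Our IPW construction uses their algebra, with the noise supplied by the estimator itself. It is also known that some selected normal means have no conditionally unbiased estimator without further data (see Cohen and Sackrowitz, 1989). Our contribution is the characterization of all events that permit conditioning, together with lower bounds over all criteria and constructions that attain them.

Section 2 gives the model and the estimators. Section 3 defines conditional criteria and derives the four main results. Section 4 applies them to the simulation design of Baba and Ninomiya (2016), and Section 5 discusses their scope. The longer arguments are in the Appendix.

## 2. Preliminary

### 2.1 Model and assumptions

We observe $N$ independent copies of $(z,t,y)$. Here $z$ is a confounder, $t=(t^{(1)},\dots,t^{(H)})$ indicates one of $H$ treatments, and $y=\sum_h t^{(h)}y^{(h)}$ is a scalar outcome. We assume that $y^{(h)}\perp t^{(h)}\mid z$, that $\mathrm E[y^2]<\infty$, and that the propensity scores $e^{(h)}=\mathrm P(t^{(h)}=1\mid z)$ are bounded away from zero. Write $m^{(h)}=\mathrm E[y^{(h)}\mid z]$ and $\mu=(\mathrm E[y^{(h)}])_{h\le H}$.

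The regressors are nonrandom, so the candidate models are finitely many distinct subspaces $\mathcal M_k\subset\mathbb R^H$. Let $\Pi_k$ be their orthogonal projections. Fix a law $P_0$ whose mean vector $\mu_0$ belongs to every candidate. A candidate missing $\mu_0$ has a loss of order $N$, for which corrections of order one are irrelevant. Under $P_0$, define

$$
\varphi^{(h)}=\frac{t^{(h)}}{e^{(h)}}(y-m^{(h)})+m^{(h)}-\mu_0^{(h)},\qquad V=\mathrm E[\varphi\varphi^\top],
$$

and assume that $V$ is positive definite.

Appendix A.1 constructs laws $P_{N,\theta}$, $\theta\in\mathbb R^H$, with the same propensity scores as $P_0$ and with

$$
\mu=\mu_0+\theta/\sqrt N+o(N^{-1/2}).
$$

We require criteria to be valid along these laws. Under them a candidate can have squared bias comparable to its variance, which is the situation a $C_p$ criterion is meant to resolve. No parametric form or common error distribution is imposed on the potential outcomes.

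### 2.2 Estimation method

Let $\hat e^{(h)}$ be the known or estimated propensity score, and put

$$
\hat N_h=\sum_i\frac{t_i^{(h)}}{\hat e_i^{(h)}},\qquad
\hat\mu^{\mathrm{IPW}}_h=\frac1{\hat N_h}\sum_i\frac{t_i^{(h)}y_i}{\hat e_i^{(h)}}.
$$

Let $\hat\mu^{\mathrm{DR}}$ be the doubly robust estimator of $\mu$. We assume the following standard properties under $P_0$.

- $\hat N_h/N\to1$ in probability.
- $\hat\mu^{\mathrm{DR}}$ is asymptotically linear with influence function $\varphi$.
- $\hat\mu^{\mathrm{IPW}}$ is asymptotically linear with influence function $\varphi+\psi$, where $\psi$ is a square-integrable function of $(z,t)$ and $\mathrm E[\psi\mid z]=0$.
- The covariance matrices of $\varphi$ and $\psi$ have consistent estimators.

For known scores, $\psi^{(h)}=(t^{(h)}/e^{(h)}-1)(m^{(h)}-\mu_0^{(h)})$. For scores fitted by maximum likelihood in a correct regular model, $\psi$ is the residual of this vector after projection on the likelihood scores. In either case $\mathrm E[\varphi\psi^\top]=0$.

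The IPW fit $\hat\mu_k$ is the projection of $\hat\mu^{\mathrm{IPW}}$ on $\mathcal M_k$ with weights $\hat N_h$. The DR fit is $\hat\mu_k=\Pi_k\hat\mu^{\mathrm{DR}}$. Let $\hat\mu$ denote whichever of the two estimators is used for fitting. Under $P_{N,\theta}$,

$$
X_N=\sqrt N(\hat\mu^{\mathrm{DR}}-\mu_0)\rightsquigarrow X,\qquad
S_N=\sqrt N(\hat\mu-\mu_0)\rightsquigarrow S=X+A,
$$

where $X\sim\mathrm N(\theta,V)$ and $A\sim\mathrm N(0,W)$ are independent. For IPW fits $W=\mathrm E[\psi\psi^\top]$, and for DR fits $W=0$. In both cases $\sqrt N(\hat\mu_k-\mu_0)\rightsquigarrow\Pi_kS$.

More generally, statistics that converge jointly with $X_N$ under $P_0$ also converge under $P_{N,\theta}$. By Appendix A.1, their limit laws satisfy

$$
\mathrm E_\theta[\,\cdot\,]=\mathrm E_0\big[\,\cdot\ \exp(\theta^\top V^{-1}X-\theta^\top V^{-1}\theta/2)\big].\tag{1}
$$

## 3. Conditional model selection criteria

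### 3.1 Conditional mean squared errors

The loss underlying $\mathrm wC_p$ is $\sum_h\hat N_h(\hat\mu_{k,h}-\mu_h)^2$, and it converges to $\|\Pi_kS-\theta\|^2$. Selection depends only on differences. For a pair of candidates $k\ne l$, put $Q=\Pi_k-\Pi_l$. Their loss difference $D_N$ converges to

$$
D=S^\top QS-2\theta^\top QS.
$$

Let $T_N$ be the corresponding difference of a criterion, and let $G_N$ be a vector of statistics on which we wish to condition. Both may use external randomization and may even depend on $P_0$. We suppose that, under $P_0$, they converge jointly with $(X_N,S_N)$ to $T$ and $G$, with $\mathrm E_0[T^2]<\infty$. The criterion is **conditionally unbiased given $G$** if

$$
\mathrm E_\theta[T-D\mid G]=0\quad\text{for every }\theta\text{ and every pair}.\tag{2}
$$

We call $\mathrm E_\theta[(T-D)^2]$ its **mean squared error**.

As in the derivation of $\mathrm wC_p$, expectations are taken after passing to the limit. Our negative results also apply when they are taken first. Indeed, suppose that $(X_N,S_N,G_N)$ converges. Suppose also that, for each $\theta$, the error $T_N-D_N$ has bounded second moments and its conditional mean given $G_N$ tends to zero in $L^1$. Tightness gives a jointly convergent subsequence. Uniform integrability then gives $\mathrm E_\theta[f(G)(T-D)]=0$ for bounded continuous $f$, which is (2).

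Our reference is the augmented criterion

$$
\mathrm aC_p(k)=N\|\hat\mu^{\mathrm{DR}}-\hat\mu_k\|^2+2\operatorname{tr}(\Pi_k\hat V).
$$

Up to scaling and a common term, this is the criterion of Rothenhäusler (2020) with the DR benchmark. Its difference converges to $T^*=S^\top QS-2X^\top QS+2\operatorname{tr}(QV)$, so

$$
T^*-D=2\{\operatorname{tr}(QV)-(X-\theta)^\top QS\}.\tag{3}
$$

For IPW fits, the difference of $\mathrm wC_p$ converges to $-S^\top QS+2\operatorname{tr}\{Q(V+W)\}$. For DR fits, it converges to $T^*$ plus a term with mean zero given $X$, because its goodness-of-fit term is centred at $\hat\mu^{\mathrm{IPW}}$.

Finally, let $\mathcal R$ be the sum of the ranges of all the matrices $Q$. This is the space of directions in which the candidates differ. Let the columns of $U$ be an orthonormal basis of $\mathcal R$. A bar denotes coordinates in this basis, as in $\bar S=U^\top S$ and $\bar V=U^\top VU$.

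### 3.2 Criterion for inverse-probability-weighted estimation

Let us first take $G=\bar S$. Every loss difference is a function of $\bar S$ and $\theta$, so the target $\mathrm E_\theta[D\mid G]$ is the realized $D$ itself. Write $u=U^\top QS$, which is a function of $\bar S$.

Suppose that (2) holds. For bounded $f$, differentiate $\mathrm E_\theta[f(\bar S)(T-D)]=0$ in $\theta$ using (1). Square integrability justifies differentiation under the expectation, and we obtain

$$
\mathrm E_\theta[(T-D)(X-\theta)\mid\bar S]=-2VQS.
$$

Since $\bar A=(\bar S-\bar\theta)-(\bar X-\bar\theta)$, it follows that

$$
\mathrm E_\theta[(T-D)(\bar X-\bar\theta)\mid\bar S]=-2\bar Vu,\qquad
\mathrm E_\theta[(T-D)\bar A\mid\bar S]=2\bar Vu.\tag{4}
$$

If $\bar Wa=0$, then $a^\top\bar A=0$, and (4) gives $a^\top\bar VU^\top QS=0$ almost surely. As $S$ has a density, $QU\bar Va=0$ for every pair. Thus $U\bar Va$ lies in both $\mathcal R$ and $\mathcal R^\perp$, and $a=0$. Hence $\bar W$ must be nonsingular.

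When $\bar W$ is nonsingular, put

$$
R=\bar X-\bar V\bar W^{-1}\bar A,\qquad \Gamma=\bar V+\bar V\bar W^{-1}\bar V.
$$

Then $R\sim\mathrm N(\bar\theta,\Gamma)$. It is independent of $\bar S$, because their covariance is $\bar V-\bar V=0$. By (4),

$$
\mathrm E_\theta[(T-D)\,u^\top(R-\bar\theta)\mid\bar S]=-2u^\top\Gamma u,
$$

and the Cauchy–Schwarz inequality yields

$$
\mathrm E_\theta[(T-D)^2\mid\bar S]\ge4u^\top\Gamma u.\tag{5}
$$

To attain this bound, define

$$
\mathrm cC_p(k)=N\big\|\hat\mu^{\mathrm{DR}}-U\bar V\bar W^{-1}U^\top(\hat\mu^{\mathrm{IPW}}-\hat\mu^{\mathrm{DR}})-\hat\mu_k\big\|^2,
$$

with $\bar V$ and $\bar W$ replaced by consistent estimators. In the limit its error is $T-D=-2u^\top(R-\bar\theta)$, whose law given $\bar S$ is $\mathrm N(0,4u^\top\Gamma u)$. We have proved the following.

**Theorem 1.** *Under the assumptions of Section 2, a conditionally unbiased criterion given $\bar S$ exists if and only if $\bar W$ is nonsingular. In that case every such criterion satisfies (5), and $\mathrm cC_p$ is conditionally unbiased and attains equality for all $\theta$ and all pairs.*

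The criterion $\mathrm cC_p$ needs no penalty, sample splitting or added noise. In the limit, the IPW model chosen by $\mathrm wC_p$ is a function of $\bar S$. The conditional normal law above therefore remains valid when the chosen model is compared with any other candidate.

The condition of the theorem is mild when the scores are known. In the model of Baba and Ninomiya (2016), $m^{(h)}-\mu_0^{(h)}$ equals one function $g(z)$ for all $h$. If every candidate has an intercept, each $a\in\mathcal R$ has coordinates summing to zero, and

$$
a^\top Wa=\sum_ha_h^2\,\mathrm E[g(z)^2/e^{(h)}].\tag{6}
$$

Thus $\bar W$ is nonsingular whenever the conditional mean of the outcome depends on the confounder.

Estimating the scores replaces $\psi$ by a projection residual. This decreases $\bar W$, and hence increases $\Gamma$, in the matrix order. So the step that lowers the penalty of $\mathrm wC_p$ also raises the bound (5).

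### 3.3 Conditioning events for doubly robust estimation

For DR fits, Theorem 1 rules out conditioning on $\bar S$. We now ask what partial conditioning is possible.

We allow an additional ancillary statistic $B$, meaning that its limit is independent of $X$. We suppose that $A$ is a function of $B$. This is automatic for DR fits, where $B$ may be omitted, and the choice $B=A$ covers IPW fits.

Let $\chi=\chi(S,B)$ be the indicator of an arbitrary Borel event. Call a criterion **unbiased on the event** if

$$
\mathrm E_\theta[(T-D)\chi\mid B]=0\quad\text{for every }\theta\text{ and every pair}.
$$

For $G=(B,g(S,B))$, condition (2) says exactly that the criterion is unbiased on every event determined by $G$.

Given $B$, the vector $S$ has the density $p_\theta$ of $\mathrm N(\theta+A,V)$. Equation (3) can be written as

$$
(T^*-D)\,p_\theta(s)=2\operatorname{div}\{VQs\,p_\theta(s)\}.\tag{7}
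$$

For an event with a smooth boundary, the bias of $\mathrm aC_p$ is therefore a flux of the vector field $VQs$ across that boundary. Appendix A.2 shows, without assuming any smoothness, that no other criterion can cancel this flux. The event must be invariant under the flow of every field $VQs$. It is then also invariant under their Lie brackets, as in the reachability argument of Chow (1939). Computing the brackets in Appendix A.3 gives the following result.

**Theorem 2.** *Assume the setting of Section 2, with $B$ as above.*

*(i) Some criterion is unbiased on the event if and only if, for almost every $b$, every real $\tau$ and every pair,*

$$
\chi(e^{\tau VQ}s,b)=\chi(s,b)\quad\text{for almost every }s.\tag{8}
$$

*In that case $\mathrm aC_p$ is unbiased on the event, and every criterion unbiased on it satisfies $\mathrm E_\theta[T\mid S,B]=T^*$ there.*

*(ii) Suppose that the candidates are $\mathcal M_0\subset\dots\subset\mathcal M_r$, with $\Pi_j-\Pi_{j-1}=q_jq_j^\top$, and take $U=(q_1,\dots,q_r)$. Call $j$ isolated if $q_i^\top Vq_j=0$ for all $i\ne j$. Up to null sets, the events satisfying (8) are exactly those determined by*

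$$
B,\qquad S^\perp=S-VU\bar V^{-1}\bar S,\qquad \operatorname{sign}(\bar S_j)\ \text{ for isolated }j.
$$

By part (i), conditioning of this kind never produces a better criterion. Whenever a conditional criterion exists, it is $\mathrm aC_p$ plus conditionally centred noise, so its mean squared error is at least that of $\mathrm aC_p$.

Part (ii) shows that the target often cannot change either. Given $B$, the Gaussian vectors $S^\perp$ and $\bar S$ are uncorrelated and hence independent. Therefore, for DR fits with no isolated index, every permitted $G=(B,g(S,B))$ satisfies

$$
\mathrm E_\theta[D\mid G]=\mathrm E_\theta[D].
$$

The only attainable target is then the one that $\mathrm wC_p$ already estimates. In classical homoscedastic regression all indices are isolated, and one can at least condition on the signs of the coefficients. Unequal propensity scores can remove even that possibility, as Section 4 shows.

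### 3.4 Randomized conditioning for doubly robust estimation

Theorem 2 leaves open the use of a noisy summary of the fit. Let us therefore take DR fits and an arbitrary $G$. Put $\Delta=T^*-D$, so that

$$
\mathrm E_\theta[\Delta^2]=4\theta^\top QVQ\theta+8\operatorname{tr}\{(QV)^2\}.
$$

We measure the strength of the conditioning by

$$
\rho_\theta=\frac{\mathrm E_\theta\big[\mathrm E_\theta[\Delta\mid G]^2\big]}{\mathrm E_\theta[\Delta^2]}.
$$

If $Q\theta=0$, and in particular if both candidates are correct, then $\Delta=-2(D-\mathrm E_\theta[D])$. In that case $\rho_\theta$ is the fraction of the variance of the loss difference explained by $G$.

Suppose that $T$ satisfies (2) and has finite mean squared error at $\theta$. Theorem 2(i) with $\chi=1$ gives $\mathrm E_\theta[T\mid X]=T^*$. Using this and then (2),

$$
\mathrm E_\theta[\Delta^2]=\mathrm E_\theta[(T-D)\Delta]
=\mathrm E_\theta\big[(T-D)(\Delta-\mathrm E_\theta[\Delta\mid G])\big].
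$$

The Cauchy–Schwarz inequality now gives

$$
\mathrm E_\theta[(T-D)^2]\ge\frac{\mathrm E_\theta[\Delta^2]}{1-\rho_\theta}.\tag{9}
$$

To construct an example with equality, write $V^{1/2}QV^{1/2}=\sum_i\lambda_io_io_i^\top$, with nonzero $\lambda_i$ and orthonormal $o_i$. The variables $\xi_i=o_i^\top V^{-1/2}X$ are independent $\mathrm N(\vartheta_i,1)$, where $\vartheta_i=o_i^\top V^{-1/2}\theta$. For $\nu\ge0$, draw independently given $X$

$$
G_i\sim\mathrm{Poisson}(\nu\xi_i^2/2),\qquad\text{and put}\quad
T=T^*+2\sum_i\lambda_i(2G_i-\nu\xi_i^2).\tag{10}
$$

The same operations applied to $X_N$ give statistics with these limits. The use of a conjugate distribution to split information follows Leiner et al. (2021).

Given $G$, the $\xi_i$ are independent, with densities proportional to

$$
\pi_i(\xi)=\xi^{2G_i}\exp\{\vartheta_i\xi-(1+\nu)\xi^2/2\}.
$$

Moreover,

$$
T-D=2\sum_i\lambda_i\{1+2G_i+\vartheta_i\xi_i-(1+\nu)\xi_i^2\}.
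$$

The expression in braces equals $(\xi\pi_i)'/\pi_i$ at $\xi_i$, so it has conditional mean zero. This proves (2) for the given pair and every $\theta$.

Now let $Q\theta=0$. Then all $\vartheta_i$ vanish and $D=\sum_i\lambda_i\xi_i^2$. Given $G$, the variable $\xi_i^2$ is gamma distributed with mean $(1+2G_i)/(1+\nu)$ and variance $2(1+2G_i)/(1+\nu)^2$. Since $\mathrm E_\theta[1+2G_i]=1+\nu$, we obtain

$$
1-\rho_\theta=\frac1{1+\nu},\qquad T-D=-2(1+\nu)(D-\mathrm E_\theta[D\mid G]).
$$

The mean squared error is therefore $8(1+\nu)\sum_i\lambda_i^2$, which equals the right-hand side of (9).

**Theorem 3.** *Under the assumptions of Section 2, consider DR fits of two candidates, nested or not. For every $G$ and every $\theta$, each conditionally unbiased criterion satisfies (9). For every $\rho\in[0,1)$, the construction (10) with $\nu=\rho/(1-\rho)$ is conditionally unbiased. At every $\theta$ with $Q\theta=0$, it has $\rho_\theta=\rho$ and attains equality in (9).*

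For two correct models, a target that explains half of the variance of the loss difference thus doubles the least attainable mean squared error. A target that explains 90% multiplies it by ten.

### 3.5 Conditioning on the selected model

Take DR fits of two nested candidates with $Q=qq^\top$. Measure losses and criteria in units of $v=q^\top Vq$, and put $x=q^\top X/\sqrt v$ and $\vartheta=q^\top\theta/\sqrt v$. Then

$$
x\sim\mathrm N(\vartheta,1),\qquad D=x^2-2\vartheta x,\qquad T^*=2-x^2.
$$

Let $G=1\{|x|>c\}$ record the selection, with $c=\sqrt2$ for $\mathrm aC_p$. By Theorem 2, no criterion is conditionally unbiased given $G$. To measure how close one can come, define

$$
b(M)=\inf_{T:\ \mathrm E_0[(T-D)^2]\le M^2}\ \sup_{\theta:\ |\vartheta|\le1}\ \mathrm E_\theta\big|\mathrm E_\theta[T-D\mid G]\big|.
$$

A correction to $T^*$ must imitate point masses at $\pm c$ from each side of the selection boundary. Appendix A.4 uses Legendre kernels both to construct such a correction and to bound all others. With $\phi$ denoting the standard normal density, the result is as follows.

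**Theorem 4.** *In this two-candidate setting, for each fixed $c>0$,*

$$
\lim_{M\to\infty}\frac{\log b(M)}{M\log M}=-\frac1{2\sqrt{c\,\phi(c)}}.
$$

For $c=\sqrt2$ the limit is about $-1.10$. The conditional bias can thus be made very small by allowing a large error, although no finite error removes it.

## 4. Example

The simulation design of Baba and Ninomiya (2016) has $H=6$ and a quadratic mean. The error is $z+\epsilon$, where $z\sim\mathrm U(-\sqrt3,\sqrt3)$ and $\epsilon\sim\mathrm N(0,1)$ are independent. The scores are

$$
e^{(h)}\propto\exp(\alpha_hz),\qquad \alpha=(0,\,0.8,\,1,\,0.9,\,0.7,\,0.6).
$$

The candidates containing $\mu_0$ are the polynomials of degrees two to five. The vectors $q_1,q_2,q_3$ are proportional to

$$
(-5,7,4,-4,-7,5),\qquad(1,-3,2,2,-3,1),\qquad(-1,5,-10,10,-5,1).
$$

Let $F_h(z)=\sum_j\cosh\{(\alpha_j-\alpha_h)z\}$. By the symmetry of $z$, we have $\bar V=U^\top\operatorname{diag}(d_h)U$ with $d_h=\mathrm E[F_h(z)]$. Direct integration gives

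$$
d\approx(7.844,\,6.402,\,6.733,\,6.533,\,6.339,\,6.343),
$$

so $\bar V_{12}\approx-0.10$ and $\bar V_{23}\approx-0.08$. No index is isolated. By Theorem 2, any function of the DR estimate that admits a conditionally unbiased criterion leaves all the risk differences unchanged.

Next consider IPW fits with known scores. By (6), $\bar W=U^\top\operatorname{diag}(\mathrm E[z^2F_h(z)])U$. Both $z^2$ and $F_h(z)$ increase with $|z|$, and $\mathrm E[z^2]=1$, so $\mathrm E[z^2F_h(z)]\ge d_h$. With $\Sigma=V+W$, it follows that

$$
\bar W\succeq\bar V,\qquad\Gamma\preceq2\bar V\preceq\bar\Sigma.
$$

Theorem 1 therefore applies, and the mean squared errors are as follows.

| Criterion | Unbiased given $\bar S$ | Mean squared error |
|---|---|---|
| $\mathrm wC_p$ | no | $4\theta^\top Q\Sigma Q\theta+8\operatorname{tr}\{(Q\Sigma)^2\}$ |
| $\mathrm cC_p$ | yes | at most $4\theta^\top Q\Sigma Q\theta+4\operatorname{tr}\{(Q\Sigma)^2\}$ |

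In this design the fully conditional criterion is more accurate than $\mathrm wC_p$ for every pair and every $\theta$. Its mean squared error is at most half as large when both candidates are correct.

## 5. Discussion

### 5.1 Conditioning on treatment balance

The particular modification in Section 6.1 of Baba and Ninomiya (2016) conditions on an event describing treatment balance. For balance statistics that are ancillary jointly with $A$, Theorem 2 with $\chi=1$ shows that $\mathrm aC_p$ is already conditionally unbiased. For IPW fits it remains so when all of $A$ is retained, and Theorem 1 shows how to condition on the fits themselves. A single event whose probability tends to zero is outside our formulation, and we make no claim about that case.

### 5.2 Scope of the bounds

The results concern the estimation of loss differences. They do not rank the risks of the models obtained by minimizing the various criteria. In particular, selection by $\mathrm cC_p$ itself uses more than $\bar S$, so Theorem 1 gives no guarantee conditional on that selection.

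The lower bounds hold even when the propensity scores are known, but they rely on leaving the outcome distribution unrestricted. If a further restriction is trusted, such as a common error distribution for all treatments, the DR estimator need not be efficient and more conditioning may be possible. We have shown that (9) is sharp when $Q\theta=0$, and the best bound at other values of $\theta$ remains open.

## Appendix

### A.1 Local alternatives

Split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1^{(h)}=m^{(h)}-\mu_0^{(h)}$. Under $P_0$ we have $\mathrm E[\varphi_1]=0$ and $\mathrm E[\varphi_2\mid z,t]=0$. Let $\omega(a)=1+\tfrac12\tanh(2a)$, and define $P_\eta$ by its density with respect to $P_0$:

$$
r_\eta=\frac{\omega(\eta^\top V^{-1}\varphi_1)}{\mathrm E[\omega(\eta^\top V^{-1}\varphi_1)]}\cdot
\frac{\omega(\eta^\top V^{-1}\varphi_2)}{\mathrm E[\omega(\eta^\top V^{-1}\varphi_2)\mid z,t]}.
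$$

This changes the laws of $z$ and of $y$ given $(z,t)$, and it preserves the propensity scores. Drawing each $y^{(h)}$ from its new conditional law, independently of $t$ given $z$, preserves ignorability.

The function $\omega$ is Lipschitz, takes values in $[1/2,3/2]$, and has $\omega(0)=\omega'(0)=1$. Dominated convergence gives

$$
r_\eta=1+\eta^\top V^{-1}\varphi+o(\|\eta\|)\quad\text{in }L^2(P_0).
$$

Hence the family is differentiable in quadratic mean at zero, with score $V^{-1}\varphi$. We also have $\mu^{(h)}(P_\eta)=\mathrm E[r_\eta t^{(h)}y/e^{(h)}]$ and

$$
t^{(h)}y/e^{(h)}=\mu_0^{(h)}+\varphi^{(h)}+(t^{(h)}/e^{(h)}-1)m^{(h)}.
$$

The last term is centred and orthogonal to $\varphi$, so $\mu(P_\eta)=\mu_0+\eta+o(\|\eta\|)$.

Let $P_{N,\theta}$ be the $N$-fold product of $P_{\theta/\sqrt N}$. Differentiability in quadratic mean implies that its log likelihood ratio is

$$
\theta^\top V^{-1}X_N-\theta^\top V^{-1}\theta/2+o_{\mathrm P}(1)
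$$

(van der Vaart, 1998, Theorem 7.2), so the laws are contiguous. Le Cam's third lemma (ibid., Theorem 6.6) states that, under contiguity, a statistic converging jointly with the likelihood ratio also converges under the alternative, to its null limit tilted by the limiting ratio. This gives (1).

### A.2 Proof of Theorem 2(i)

By (1), the law of $B$ and the conditional law of $T$ given $(S,B)$ do not depend on $\theta$. Suppose that $T$ is unbiased on the event, and put

$$
\zeta(s,b)=\mathrm E_0[T-T^*\mid S=s,B=b].
$$

Fix a pair, write $K=VQ$, and suppress $b$. For almost every $b$ we have $\zeta\in L^2(p_0)$, and (7) gives

$$
\int\chi\{\zeta f+2\operatorname{div}(Ks\,f)\}\,ds=0\tag{11}
$$

for $f=p_\theta$. The exceptional set of $b$ can be chosen independently of $\theta$, by first taking rational $\theta$ and then using continuity.

Thus (11) holds for $f(s)=p_0(s)e^{w^\top s}$ with any real $w$. Its left-hand side is entire in $w$, so it also holds for imaginary $w$. If $f$ is smooth and compactly supported, then $f/p_0$ has a rapidly decreasing Fourier transform. Fourier inversion and Fubini's theorem therefore extend (11) to every such $f$.

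Put $f_\tau(s)=e^{-\tau\operatorname{tr}K}f(e^{-\tau K}s)$. Then $\partial_\tau f_\tau=-\operatorname{div}(Ks\,f_\tau)$, and

$$
\frac d{d\tau}\int\chi(e^{\tau K}s)f(s)\,ds
=\frac d{d\tau}\int\chi f_\tau\,ds
=-\int\chi\operatorname{div}(Ks\,f_\tau)\,ds.\tag{12}
$$

By (11), the last expression equals $\frac12\int\chi\zeta f_\tau\,ds$. Integrating in $\tau$ and changing variables, we find that for each $\tau$ and almost every $s$,

$$
\chi(e^{\tau K}s)-\chi(s)=\frac12\int_0^\tau(\chi\zeta)(e^{aK}s)\,da.
$$

Since $\zeta$ is locally integrable, Fubini's theorem shows that the right-hand side is continuous in $\tau$ for almost every $s$. For almost every $s$ it also takes values in $\{-1,0,1\}$ at all rational $\tau$, and it vanishes at zero. It must vanish identically, which proves (8).

The derivative in (12) is now zero, so (11) gives $\chi\zeta=0$ almost everywhere. This is the assertion $\mathrm E_\theta[T\mid S,B]=T^*$ on the event.

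Conversely, suppose that (8) holds. Equation (12) is also valid for the Gaussian function $f=p_\theta$, and at $\tau=0$ it gives $\int\chi\operatorname{div}(Ks\,p_\theta)\,ds=0$. By (7), $\mathrm aC_p$ is unbiased on the event. ∎

### A.3 Proof of Theorem 2(ii)

Fix $b$. By (12), condition (8) is equivalent to $(VQs)\cdot\nabla\chi=0$ in the sense of distributions.

Let $\partial_i$ be differentiation in the direction $Vq_i$. Write $v_{ij}=q_i^\top Vq_j$ and $\mathcal D_{ij}=\bar s_j\partial_i$. Every $Q$ is a linear combination of the matrices $q_jq_j^\top$, so (8) is equivalent to

$$
\mathcal D_{jj}\chi=0\qquad(j=1,\dots,r).\tag{13}
$$

The operators that annihilate $\chi$ are closed under linear combinations and commutators. From $\partial_i\bar s_j=v_{ij}$ we get

$$
[\mathcal D_{ij},\mathcal D_{kl}]=v_{il}\mathcal D_{kj}-v_{kj}\mathcal D_{il}.
$$

In particular,

$$
\begin{aligned}
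{}[\mathcal D_{ii},\mathcal D_{jj}]&=v_{ij}(\mathcal D_{ji}-\mathcal D_{ij}),\\
[\mathcal D_{ii},\mathcal D_{ji}-\mathcal D_{ij}]&=v_{ii}(\mathcal D_{ji}+\mathcal D_{ij})-2v_{ij}\mathcal D_{ii},\\
[\mathcal D_{jk},\mathcal D_{ij}]&=v_{jj}\mathcal D_{ik}-v_{ik}\mathcal D_{jj}.
\end{aligned}
$$

Join distinct indices $i$ and $j$ by an edge when $v_{ij}\ne0$. Under (13), the first two identities show that $\mathcal D_{ij}\chi=\mathcal D_{ji}\chi=0$ along every edge. The third extends this along paths. Hence $\mathcal D_{ij}\chi=0$ for all $i,j$ in the same connected component $C$.

Use the linear coordinates $(\bar s,s^\perp)$. In them,

$$
\partial_i=\sum_{j\in C}v_{ij}\frac{\partial}{\partial\bar s_j}\qquad(i\in C),
$$

and the matrix $(v_{ij})_{i,j\in C}$ is invertible. Therefore all derivatives of $\chi$ in $\bar s_C=(\bar s_j)_{j\in C}$ vanish on the open set $\{\bar s_C\ne0\}$.

If $|C|\ge2$, then $\mathbb R^C\setminus\{0\}$ is connected, so $\chi$ is almost everywhere independent of $\bar s_C$. If $C=\{j\}$, then $\chi$ depends on $\bar s_j$ only through its sign. This proves necessity.

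For sufficiency, the flow of $\mathcal D_{jj}$ fixes $s^\perp$ and every isolated coordinate other than $\bar s_j$, and it multiplies $\bar s_j$ by a positive number. Every event listed in the theorem therefore satisfies (13). ∎

### A.4 Proof of Theorem 4

**Reduction.** Put $\kappa=2c\phi(c)$ and $\zeta(x)=\mathrm E_0[T-T^*\mid x]$. Since $\mathrm E_0[(T^*-D)^2]=8$, the constraint in the definition of $b(M)$ implies $\|\zeta\|_{L^2(\phi)}\le M+\sqrt8$. Define

$$
\begin{aligned}
\Lambda_0(f)&=\int_{|x|\le c}f\zeta\phi\,dx+\kappa\{f(c)+f(-c)\},\\
\Lambda_1(f)&=\int_{|x|>c}f\zeta\phi\,dx-\kappa\{f(c)+f(-c)\}.
\end{aligned}
$$

For $\theta=\vartheta Vq/\sqrt v$, the likelihood ratio in (1) is $e^{\vartheta x-\vartheta^2/2}$. Also $(T^*-D)\phi(x-\vartheta)=2\{x\phi(x-\vartheta)\}'$. Consequently

$$
\mathrm E_\theta\big|\mathrm E_\theta[T-D\mid G]\big|
=e^{-\vartheta^2/2}\big\{|\Lambda_0(e^{\vartheta x})|+|\Lambda_1(e^{\vartheta x})|\big\}.\tag{14}
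$$

If $T$ is a function of $x$ alone, (14) holds for every $\theta$.

**Legendre kernels.** Let $P_j$ be the Legendre polynomials, normalized by $P_j(1)=1$, so that $\int_{-1}^1P_j^2=2/(2j+1)$. Put

$$
K_n(u)=\sum_{j<n}(j+\tfrac12)P_j(u),\qquad J_n(u)=K_n(u)+K_n(-u).
$$

Orthogonality gives $\int_{-1}^1pK_n=p(1)$ for polynomials $p$ of degree below $n$, and $K_n(1)=\int_{-1}^1K_n^2=n^2/2$. The Christoffel–Darboux formula reads

$$
(1-u)K_n(u)=\frac n2\{P_{n-1}(u)-P_n(u)\}.
$$

It implies $|K_n(-1)|=n/2$ and $\int_{-1}^1(1-u)^2K_n^2=O(n)$. Hence, as measures on $[-1,1]$,

$$
\frac{2K_n^2}{n^2}\,du\to\delta_1,\qquad\frac{2J_n^2}{n^2}\,du\to\delta_1+\delta_{-1}\tag{15}
$$

weakly. The cross term in the second limit vanishes by the Cauchy–Schwarz inequality on each half of the interval.

**Lower bound.** Take

$$
f(x)=J_n\!\left(\frac{e^{x/n}-\cosh(c/n)}{\sinh(c/n)}\right).
$$

The argument maps $[-c,c]$ onto $[-1,1]$. It converges to $x/c$ uniformly on this interval, together with its derivative. Thus $f(\pm c)=n^2/2+O(n)$, and (15) gives $\int_{-c}^cf^2\phi\sim\kappa n^2/2$. By the Cauchy–Schwarz inequality,

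$$
\Lambda_0(f)\ge\kappa n^2\{1+o(1)\}-(M+\sqrt8)\,n\sqrt{\kappa/2}\,\{1+o(1)\}.
$$

Fix $\varepsilon>0$ and choose $n=\lceil(1+\varepsilon)M/\sqrt{2\kappa}\rceil$. Then $\Lambda_0(f)\ge1$ for large $M$, uniformly in $T$.

On the other hand, $f(x)=\sum_{j<n}a_je^{jx/n}$. The three-term recurrence shows that the absolute coefficients of $P_j$ sum to at most $3^j$, so $\sum_j|a_j|\le(Cn)^n$ with $C$ depending only on $c$. Applying (14) at $\vartheta=j/n$ gives $b(M)\ge e^{-1/2}(Cn)^{-n}$. Therefore

$$
\liminf_{M\to\infty}\frac{\log b(M)}{M\log M}\ge-\frac{1+\varepsilon}{\sqrt{2\kappa}}.
$$

**Upper bound.** Fix $\gamma>0$ and $\varepsilon\in(0,1)$. Take $T=T^*+\zeta(x)$, where

$$
\zeta(x)\phi(x)=
\begin{cases}
-(\kappa/c)\,J_n(x/c),&|x|\le c,\\
(\kappa/\gamma)\,K_n\{1-(|x|-c)/\gamma\},&c<|x|\le c+2\gamma,\\
0,&\text{otherwise}.
\end{cases}
$$

This function is continuous almost everywhere, so $T$ is the limit of the corresponding plug-in criterion. By the reproducing property, $\Lambda_0$ and $\Lambda_1$ vanish on polynomials of degree below $n$. By (15),

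$$
\|\zeta\|_{L^2(\phi)}^2\sim2\kappa n^2(1+c/\gamma).
$$

The error constraint therefore holds for large $M$ if

$$
n=\Big\lfloor\frac{(1-\varepsilon)M}{\sqrt{2\kappa(1+c/\gamma)}}\Big\rfloor.
$$

Both functionals are signed measures on $[-c-2\gamma,\,c+2\gamma]$ with total variation $O(n)$. On this interval, for $|\vartheta|\le1$, the function $e^{\vartheta x}$ differs from its Taylor polynomial of degree $n-1$ by at most $e^{c+2\gamma}(c+2\gamma)^n/n!$. Equation (14) now gives

$$
\limsup_{M\to\infty}\frac{\log b(M)}{M\log M}\le-\frac{1-\varepsilon}{\sqrt{2\kappa(1+c/\gamma)}}.
$$

Let $\varepsilon\to0$ and $\gamma\to\infty$ in the two bounds. Since $\sqrt{2\kappa}=2\sqrt{c\phi(c)}$, the theorem follows. ∎

## References

Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. *Biometrika*, **104**, 845–861.

Baba, T. and Ninomiya, Y. (2016). $C_p$ criterion for semiparametric approach in causal inference. arXiv:1606.00583.

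Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.

Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, **117**, 98–105.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, **8**, 273–278.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *Journal of the American Statistical Association*, **81**, 461–470.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.

Ninomiya, Y. (2022). Information criteria for sparse methods in causal inference. arXiv:2203.15308.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

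Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. *Statistics in Medicine*, **32**, 1383–1393.

Rothenhäusler, D. (2020). Model selection for estimation of causal parameters. arXiv:2008.12892.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135–1151.

Tian, X. (2020). Prediction error after model search. *Annals of Statistics*, **48**, 763–784.

Vaida, F. and Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. *Biometrika*, **92**, 351–370.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
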